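# An Exact NC1 Floor for Two-Layer ReLU Networks on Gaussian XOR, Attained by Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can one hidden layer come to neural collapse when each class has two opposite components? For Gaussian XOR, a positive lower bound on the NC1 metric was known at small noise, assuming that all neurons align with the four signal directions. We remove both restrictions. At every noise level we compute the minimum of NC1 over all widths and weights, and we show that the minimizers are exactly the aligned networks. We then prove that population gradient flow from a symmetric initialization of any scale, including the infinite-width Gaussian one, drives NC1 to this minimum. We also prove a sharp distribution-free bound that allows biases and arbitrary monotone activations.

## 1. Introduction

In many trained classifiers, the last hidden layer maps each class close to a single point [13]. This is the first property of neural collapse, and the NC1 metric measures the failure of it. In shallow networks its occurrence depends on the data. Min et al. [12] derive collapse from gradient flow on orthogonally separable data. Hong and Ling [8] observe that a two-layer ReLU network cannot realize the exact collapsed configuration unless the data are linearly separable. Kothapalli and Tirer [10] study NC1 for kernel features of Gaussian data.

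The closest work is [1], which treats Gaussian XOR with noise level $\tau$. Its main theorem assumes that every normalized hidden weight lies within $\varepsilon$ of one of four signal directions. For sufficiently small $\tau$ and $\varepsilon$, it concludes that

$$\mathrm{NC1}\ge 2+\frac{4}{\sqrt\pi}\tau-C(\tau^2+\varepsilon).\tag{1}$$

This leaves open whether unaligned weights can do better, what happens at larger noise, and whether training produces the assumed alignment.

Earlier alignment results do not settle the last question. The general theory [3, 11] concerns the early phase of training from small initialization. Glasgow [6] and Braun and Imaizumi [4] follow SGD up to a finite stopping time, on Boolean and isotropic Gaussian inputs respectively. Tsoy and Konstantinov [14] treat finite symmetric XOR datasets, and their infinite-time result assumes the convergence of a four-neuron network. We borrow from [4, 6] the splitting of a neuron into signal, opposite and orthogonal parts, and the idea of averaging over sign flips.

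**Contributions.** First, we replace (1) by the exact minimum of NC1, valid for all weights and all $\tau$, with an explicit penalty for misalignment. Second, we extend the obstruction to biases, monotone activations, all centrally symmetric classes, and finite samples. Third, we show that the minimum is reached by symmetric gradient flow as $t\to\infty$, and by every nonzero global minimizer of the risk with weight decay at width at least four.

## 2. Model and NC1

**Gaussian XOR.** We use the model of [1]. For $d\ge2$ and $\tau>0$,

$$x=z+\xi,\qquad z\sim\mathrm{Unif}\{\pm e_1\pm e_2\},\qquad \xi\sim\mathcal N(0,\tau^2I_d),\qquad y=\operatorname{sign}(x_1x_2).$$

The clean label is $\tilde y=\operatorname{sign}(z_1z_2)$. The signal directions are $\pm u_1,\pm u_2$, where $u_1=(e_1+e_2)/\sqrt2$ and $u_2=(e_1-e_2)/\sqrt2$.

Let $\Gamma$ be the group generated by the signed permutations of $(x_1,x_2)$ and the joint sign change of $(x_3,\dots,x_d)$. It has at most 16 elements. Each $O\in\Gamma$ preserves the law of $x$, and $y(Ox)=\chi(O)y(x)$ for a sign $\chi(O)$.

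**Two-layer ReLU.** With $\varphi(t)=\max\{t,0\}$, the network and its hidden features are

$$f_\theta(x)=\sum_{j=1}^pa_j\varphi(w_j^\top x),\qquad \phi(x)=\big(\varphi(w_j^\top x)\big)_{j\le p}.$$

**NC1.** For a feature map $h$, put $\Sigma_W=\mathbb E\operatorname{Cov}(h\mid y)$, $\Sigma_B=\operatorname{Cov}(\mathbb E[h\mid y])$ and $\mathrm{NC1}(h)=\operatorname{Tr}\Sigma_W/\operatorname{Tr}\Sigma_B$. Lower bounds are stated for maps with $\operatorname{Tr}\Sigma_B>0$. The total and between-class variances of one neuron are

$$v(w)=\operatorname{Var}\varphi(w^\top x),\qquad b(w)=\big(\mathbb E[y\varphi(w^\top x)]\big)^2.$$

Hence $\mathrm{NC1}(\phi)+1=\sum_jv(w_j)\big/\sum_jb(w_j)$.

**Gradient-flow training.** For $\lambda\ge0$, the objective is

$$L_\lambda(\theta)=\mathbb E\log\big(1+e^{-yf_\theta(x)}\big)+\tfrac\lambda2\|\theta\|^2.$$

We initialize in the balanced way, $|a_j|=\|w_j\|$, and treat finite and infinite width together. Let $(s,w^0)\in\{\pm1\}\times(\mathbb R^d\setminus\{0\})$ have a law $\rho$ with finite second moment. Starting from $w(0)=\kappa w^0$, where $\kappa>0$ is the initialization scale, the flow is

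$$\dot w=s\|w\|\,\mathbb E_x\!\left[\frac{y\,\mathbf 1\{w^\top x>0\}\,x}{1+e^{yf_t(x)}}\right]-\lambda w,\qquad f_t(x)=\mathbb E_\rho\big[s\|w(t)\|\varphi(w(t)^\top x)\big].\tag{2}$$

If $\rho$ is uniform on $p$ atoms, the $p$ pairs $(a_j,w_j)=(s\|w\|,w)/\sqrt p$ solve $\dot\theta=-\nabla L_\lambda(\theta)$, as direct differentiation shows. For general $\rho$, (2) is the mean-field flow [5]. We write $\mathrm{NC1}(t)=\mathbb E_\rho v(w(t))/\mathbb E_\rho b(w(t))-1$.

## 3. The Exact Two-Layer NC1 Lower Bound

For a standard Gaussian $g$ with distribution function $\Phi$, set

$$m(a)=\mathbb E|a+\tau g|=a\big(2\Phi(a/\tau)-1\big)+\tau\sqrt{2/\pi}\,e^{-a^2/2\tau^2}.$$

Define

$$A=\sqrt2\,m(1),\qquad B=m(\sqrt2)+m(0)-A,\qquad N(\tau)=\frac{8(1+\tau^2)-2A^2-2B^2}{(A-B)^2}.$$

Let $\alpha_j\ge\beta_j$ be the two numbers $|u_1^\top w_j|$ and $|u_2^\top w_j|$, and let $\gamma_j$ be the component of $w_j$ orthogonal to $u_1,u_2$.

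**Theorem 1 (Exact NC1 floor)** *For every $\tau>0$, $d\ge2$, $p\ge1$ and all hidden weights,*

$$\mathrm{NC1}(\phi)\ \ge\ N(\tau)+\frac{\sum_j\Big(2\beta_j^2+\frac{4\tau^2}{5(1+\tau^2)}\|\gamma_j\|^2\Big)}{\sum_j\alpha_j^2}.$$

*Moreover, $\mathrm{NC1}(\phi)=N(\tau)$ if and only if every $w_j$ lies in $\mathbb Ru_1\cup\mathbb Ru_2$.*

**Remark 2** As $\tau\to0$, we have $A=\sqrt2$ and $B=\tau\sqrt{2/\pi}$ up to exponentially small errors. Therefore

$$N(\tau)=2+\frac4{\sqrt\pi}\tau+4\Big(1+\frac1\pi\Big)\tau^2+O(\tau^3).$$

For small $\tau$, (1) thus holds with $C=0$ and without its alignment hypothesis. As $\tau\to\infty$, $N(\tau)\to(3+2\sqrt2)(\pi-1)-1\approx11.48$.

Appendix A contains the proof. The theorem shows that alignment is the configuration most favorable to collapse. The cause of the obstruction is more general: a monotone unit cannot separate centrally symmetric classes without also separating $x$ from $-x$.

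**Theorem 3 (Distribution-free bound)** *Let $(x,y)$ have any law with finitely many classes, at least two, such that $(-x,y)$ has the same law. Let $q>0$ be the smallest class probability. Let $h_j(x)=\psi_j(w_j^\top x)$ be square integrable, with each $\psi_j:\mathbb R\to\mathbb R$ monotone. Then*

$$\mathrm{NC1}(h)\ge\frac1{1-q}.$$

*For every choice of class probabilities, equality holds for some such law and one ReLU unit.*

Biases can be absorbed into $\psi_j$. On Gaussian XOR, with either $y$ or $\tilde y$, every monotone hidden layer therefore has $\mathrm{NC1}\ge2$. The three-layer construction of [1] has $\mathrm{NC1}=O(\tau^2)$, so the separation between the two depths is unconditional.

The floor also holds on the training set, even for weights chosen after seeing the data.

**Proposition 4 (Finite samples)** *There is an absolute constant $C$ with the following property. Given $n\ge2$ independent Gaussian XOR samples, with probability at least $1-\delta$ the empirical metric satisfies*

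$$\mathrm{NC1}_n(\phi)\ge N(\tau)-C\sqrt{\frac{d\log n+\log(1/\delta)}n}$$

*simultaneously for all widths and weights.*

Some condition of the form $n>d$ is needed, since for $n\le d$ one neuron can interpolate the labels (compare [8]). Appendix B proves both results.

## 4. Training Attains the Bound

**Assumption 5 (Symmetric initialization)** *The law $\rho$ is invariant under $(s,w^0)\mapsto(\chi(O)s,Ow^0)$ for all $O\in\Gamma$, and $s\,(e_1^\top w^0)(e_2^\top w^0)>0$ with positive probability.*

This condition concerns time zero only. It holds for the *Gaussian law*, in which $s$ is a uniform sign independent of $w^0\sim\mathcal N(0,I_d/d)$. It also holds at finite width: take any neurons, at least one of which satisfies the inequality, together with their images under $\Gamma$.

Write $w^\perp$ for the component of $w$ orthogonal to $u_1$ if $s=1$, and to $u_2$ if $s=-1$.

**Theorem 6 (Convergence to the floor)** *Let Assumption 5 hold, and let $\tau,\kappa>0$, $\lambda\ge0$ and $d\ge2$ be arbitrary. The flow (2) has a unique global solution, and every neuron satisfies*

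$$\|w^\perp(t)\|\le e^{-\lambda t}\|w(0)\|\qquad(t\ge0).$$

*There are $c,C>0$, independent of $t$, such that for all large $t$ the two nonnegative quantities*

$$\frac{\mathbb E_\rho\|w^\perp(t)\|^2}{\mathbb E_\rho\|w(t)\|^2}\qquad\text{and}\qquad\mathrm{NC1}(t)-N(\tau)$$

*are at most $Ct^{-1/2}$ if $\lambda=0$, and at most $Ce^{-ct}$ if $\lambda>0$.*

The alignment assumed in [1] thus follows from training, in the norm-weighted form that determines NC1. Independently drawn neurons are not exactly symmetric, but they behave in the same way on bounded time intervals.

**Corollary 7 (Independent initialization)** *Draw $p$ neurons independently from the Gaussian law, and fix $\varepsilon>0$.*

*(a) For each $\kappa>0$ there is $T_0$ such that, for every $T\ge T_0$, with probability tending to one as $p\to\infty$,*

$$N(\tau)\le\mathrm{NC1}(t)\le N(\tau)+\varepsilon\qquad\text{for all }t\in[T_0,T].$$

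*(b) For each $p\ge1$, with probability at least $1-2^{-p}$ there is $T_0$ such that, for every $T\ge T_0$, the same conclusion holds for all sufficiently small $\kappa$.*

We do not prove convergence as $t\to\infty$ for a fixed, non-symmetric finite network, although Theorem 1 bounds its NC1 from below at all times. For global minimizers, no symmetry is needed.

**Proposition 8 (Weight-decay minimizers)** *Let $p\ge4$ and $0<\lambda<(A-B)/8$. Then every $\theta$ satisfies*

$$L_\lambda(\theta)-\min L_\lambda\ge\frac\lambda2\sum_j\big(\beta_j^2+\|\gamma_j\|^2\big),$$

*and every global minimizer has $\mathrm{NC1}(\phi)=N(\tau)$. If $\lambda\ge(A-B)/8$, the only minimizer is $\theta=0$.*

These results are proved in Appendices C and D.

## Appendix A. Proof of Theorem 1

The proof rests on a monotonicity property of the label correlation and on an inverse-moment bound. Put

$$U=u_1^\top x,\quad V=u_2^\top x,\quad M=\max\{|U|,|V|\},\quad S=\min\{|U|,|V|\},\quad \nu=1+\tau^2.$$

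Then $y=\operatorname{sign}(|U|-|V|)$ and $M=(|x_1|+|x_2|)/\sqrt2$. The coordinates of $x$ are independent. We have $\mathbb EM=A$ and $\mathbb EM+\mathbb ES=2\mathbb E|U|=m(\sqrt2)+m(0)$, so $\mathbb ES=B<A$. Since $\mathbb EU^2=\mathbb EV^2=\nu$,

$$A^2\le2\nu,\qquad AB\le(\mathbb E|U|)^2\le\nu.\tag{3}$$

The group $\Gamma$ acts on $(U,V)$ by all signed permutations. Given the $\Gamma$-orbit of $x$, the label and the signs of $U$, $V$ and $(x_3,\dots,x_d)$ are therefore independent and uniform. In particular, $(M,S)$ is independent of $y$.

For a single weight vector, write

$$w=\alpha u_1+\beta u_2+\gamma=w^{(1)}e_1+w^{(2)}e_2+\gamma,\qquad \zeta=\gamma^\top x,$$

with $\gamma\perp u_1,u_2$. Note that $2w^{(1)}w^{(2)}=\alpha^2-\beta^2$.

**Lemma 9 (Monotonicity under invariant weights)** *Let $\omega:\mathbb R^d\to[0,1]$ be measurable and $\Gamma$-invariant, and let $G(w)=\mathbb E[\omega(x)y\varphi(w^\top x)]$. Then $G(Ow)=\chi(O)G(w)$ for $O\in\Gamma$, and the following hold for $w\neq0$.*

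*(a) If $w^{(1)},w^{(2)}\ge0$ and $P_i=w^{(i)}|x_i|$, then*

$$G(w)=\tfrac14\mathbb E\Big[\omega\big(\max\{P_1+P_2,|\zeta|\}-\max\{|P_1-P_2|,|\zeta|\}\big)\Big].$$

*In general, $G(w)\ge0$ if $w^{(1)}w^{(2)}\ge0$, and $G(w)\le0$ if $w^{(1)}w^{(2)}\le0$.*

*(b) $w^{(2)}\partial_1G(w)\ge0$ and $w^{(1)}\partial_2G(w)\ge0$.*

*(c) If $|\alpha|\ge|\beta|$, then $(\beta u_2+\gamma)^\top\nabla G(w)\le0$ and*

$$0\le G(w)\le|\alpha|G(u_1)=\tfrac{|\alpha|}4\mathbb E[\omega(M-S)].$$

**Proof** Equivariance follows by a change of variables. Since $-I\in\Gamma$ preserves $y$, we have $G(w)=\frac12\mathbb E[\omega y|w^\top x|]$. Since $w^\top x\ne0$ almost surely, $G$ is $C^1$ away from $0$, with

$$\nabla G(w)=\mathbb E[\omega y\mathbf 1\{w^\top x>0\}x]=\tfrac12\mathbb E[\omega y\operatorname{sign}(w^\top x)x].$$

(a) Average over the signs of $x_1$ and $x_2$, using $\frac12(|r+\zeta|+|r-\zeta|)=\max\{|r|,|\zeta|\}$. The integrand is nonnegative, and equivariance gives the signs in the other quadrants.

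(b) Put $r=w^\top x-w^{(2)}x_2$. Averaging over the sign of $x_2$ gives

$$\partial_1G(w)=\tfrac12\mathbb E\Big[\omega|x_1|\big(\mathbf 1\{r+w^{(2)}|x_2|>0\}-\mathbf 1\{r-w^{(2)}|x_2|>0\}\big)\Big].$$

The difference of indicators, multiplied by $w^{(2)}$, is nonnegative. The second inequality is symmetric.

(c) We may assume $\alpha\ge\beta\ge0$. If $\alpha=0$, then $w=\gamma$ and $w^\top\nabla G(w)=G(w)=0$. Suppose $\alpha>0$, and put $Y=\beta V+\zeta$ and $c=|\zeta|$. Averaging $\operatorname{sign}(\alpha U+Y)Y$ over the sign of $U$ gives $|Y|\mathbf 1\{|Y|>\alpha|U|\}$ almost surely. Averaging over the rest of the orbit gives

$$(\beta u_2+\gamma)^\top\nabla G(w)=\tfrac18\mathbb E\big[\omega\big(K(M,S)-K(S,M)\big)\big],$$

where

$$K(r,r')=\sum_\pm|c\pm\beta r'|\,\mathbf 1\{|c\pm\beta r'|>\alpha r\}.$$

We check in three cases that $K(M,S)\le K(S,M)$.

- If $c+\beta S\le\alpha M$, then $K(M,S)=0$.
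- If $|c-\beta S|\le\alpha M<c+\beta S$, then $c+\beta M>\alpha S$. Hence $K(M,S)=c+\beta S\le c+\beta M\le K(S,M)$.
- If $|c-\beta S|>\alpha M$, then $\beta S\le\alpha M$ forces $c>\alpha M+\beta S\ge\alpha S+\beta M$. Both sides equal $2c$.

This proves the gradient inequality. Applied along the segment $\alpha u_1+t(\beta u_2+\gamma)$, $0<t\le1$, it shows that $G$ is nonincreasing in $t$. Hence $G(w)\le\alpha G(u_1)$. Finally, $G(u_1)=\frac12\mathbb E[\omega y|U|]=\frac14\mathbb E[\omega(M-S)]$. ∎

**Lemma 10 (Inverse moment)** *For every $\tau>0$, we have $A\,\mathbb E[1/M]\le\frac{4\sqrt2}\pi\log(1+\sqrt2)<\frac85$.*

**Proof** We use the classical two-crossing argument for convex order [9]. The density $f$ of $|x_1|$ on $(0,\infty)$ is proportional to $e^{-t^2/2\tau^2}\cosh(t/\tau^2)$. Let $H$ be half-normal with the same mean, and let $h$ be its density.

The function $\log(f/h)$ is strictly concave in $t^2$, because $\tanh(r)/r$ is strictly decreasing. So $\{f>h\}$ is a nonempty interval $(t_1,t_2)$. Two densities with equal means cannot cross exactly once, so $0<t_1<t_2<\infty$.

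Let $\psi$ be bounded and convex on $(0,\infty)$, and let $\ell$ be the affine function that agrees with it at $t_1$ and $t_2$. Then $(\psi-\ell)(f-h)\le0$ and $\int\ell\,(f-h)=0$. Hence $\mathbb E\psi(|x_1|)\le\mathbb E\psi(H)$.

Apply this to $1/(t+t')$ in each variable in turn. With $H'$ an independent copy of $H$,

$$A\,\mathbb E\frac1M=2\,\mathbb E|x_1|\;\mathbb E\frac1{|x_1|+|x_2|}\le2\,\mathbb EH\;\mathbb E\frac1{H+H'}.$$

The right side does not depend on the scale of $H$. In polar coordinates it equals

$$2\sqrt{\frac2\pi}\cdot\sqrt{\frac\pi2}\cdot\frac2\pi\int_0^{\pi/2}\frac{d\vartheta}{\cos\vartheta+\sin\vartheta}=\frac{4\sqrt2}\pi\log(1+\sqrt2)=1.587\ldots\qquad∎$$

**Proof of Theorem 1** Consider one neuron $w\ne0$. Since $v$ and $b$ are $\Gamma$-invariant, we may assume $\alpha\ge\beta\ge0$. Put

$$T=w^\top x,\qquad m_\pm=\mathbb E\big[|T|\,\big|\,y=\pm1\big],\qquad \Delta=m_+-m_-.$$

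In each class $T$ is symmetric, so the class means of $\varphi(T)$ are $m_\pm/2$. Thus

$$16\,b(w)=\Delta^2,\qquad16\,v(w)=8\,\mathbb ET^2-(2m_+-\Delta)^2,$$

where $\mathbb ET^2=\nu(\alpha^2+\beta^2)+\tau^2\|\gamma\|^2$. For $w=u_1$ we have $(m_+,m_-)=(A,B)$. So $\Lambda:=N(\tau)+1$ equals $v(u_1)/b(u_1)>0$, and

$$\Lambda(A-B)^2+(A+B)^2=8\nu.\tag{4}$$

For general $w$,

$$16\big(v(w)-\Lambda b(w)\big)=8\,\mathbb ET^2-F(\Delta),\qquad F(r):=\Lambda r^2+(2m_+-r)^2.$$

Lemma 9(c) with $\omega=1$ gives $0\le\Delta\le\alpha(A-B)$. As $F$ is convex, it suffices to bound it at these two endpoints. At the left endpoint, (3) gives

$$F(0)=4m_+^2\le8\nu\alpha^2+4(m_+^2-\alpha^2A^2).$$

For the right endpoint, put $e=m_+-\alpha A$. Averaging $|T|$ over the sign of $U$ shows that $e\ge0$. By (4) and $B\le A$,

$$F\big(\alpha(A-B)\big)=8\nu\alpha^2+4\alpha(A+B)e+4e^2\le8\nu\alpha^2+4(m_+^2-\alpha^2A^2).$$

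It remains to bound $m_+$. On $\{y=1\}$ we have $T=\pm\alpha M\pm\beta S+\zeta$ with independent signs. Cauchy–Schwarz with weight $M$ gives

$$m_+^2\le A\,\mathbb E\Big[\frac{T^2}M\,\Big|\,y=1\Big]=\alpha^2A^2+\beta^2A\,\mathbb E\frac{S^2}M+\tau^2\|\gamma\|^2A\,\mathbb E\frac1M.$$

By $S^2/M\le S$, (3) and Lemma 10, we get $m_+^2-\alpha^2A^2\le\nu\beta^2+\frac85\tau^2\|\gamma\|^2$. Combining the estimates,

$$16\big(v(w)-\Lambda b(w)\big)\ge4\nu\beta^2+\tfrac85\tau^2\|\gamma\|^2.\tag{5}$$

Also $16\,b(w)\le\alpha^2(A-B)^2\le2\nu\alpha^2$. The inequality of the theorem now follows from

$$\mathrm{NC1}(\phi)-N(\tau)=\frac{\sum_j\big(v(w_j)-\Lambda b(w_j)\big)}{\sum_jb(w_j)}.$$

If the left side vanishes, (5) forces every $\beta_j$ and $\gamma_j$ to vanish. Conversely, $v=\Lambda b$ on $\mathbb Ru_1\cup\mathbb Ru_2$ by homogeneity and invariance. ∎

## Appendix B. General Activations and Finite Samples

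**Proof of Theorem 3** Both traces are sums over coordinates, so it suffices to treat one feature $\psi(T)$ with $T=w^\top x$. We may assume that $\psi$ is nondecreasing and $\psi(0)=0$. For $t\ge0$, put

$$\psi_e(t)=\tfrac12\big(\psi(t)+\psi(-t)\big),\qquad\psi_o(t)=\tfrac12\big(\psi(t)-\psi(-t)\big).$$

Both $\psi_o+\psi_e$ and $\psi_o-\psi_e$ are nondecreasing, so $|\psi_e(t)-\psi_e(t')|\le|\psi_o(t)-\psi_o(t')|$. Let $Y_e=\psi_e(|T|)$ and $Y_o=\psi_o(|T|)$. Taking $t'=0$ gives $|Y_e|\le Y_o$. Taking $t,t'$ to be independent copies of $|T|$ gives $\operatorname{Var}Y_e\le\operatorname{Var}Y_o$.

Given $(|T|,y)$, the feature equals $Y_e\pm Y_o$ with a uniform sign. Its within-class variance is therefore at least $\mathbb EY_o^2$, and its class means are $\mu_k=\mathbb E[Y_e\mid y=k]$. Let $q_k$ be the class probabilities and $b=\operatorname{Var}\mu_y$. Then

$$b\le\operatorname{Var}Y_e\le\operatorname{Var}Y_o.$$

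The triangle inequality for the standard deviation of $\sum_k\mu_k\mathbf 1\{y=k\}$ also gives

$$\sqrt b\le\sum_k|\mu_k|\sqrt{q_k(1-q_k)}\le\sqrt{\frac{1-q}q}\sum_kq_k|\mu_k|\le\sqrt{\frac{1-q}q}\;\mathbb EY_o.$$

Hence

$$\mathbb EY_o^2=\operatorname{Var}Y_o+(\mathbb EY_o)^2\ge b+\frac q{1-q}\,b=\frac b{1-q}.$$

For equality, let class $k$ be uniform on $\{\pm e_k\}$, and use the feature $\varphi(x_k)$ for a rarest class $k$. Its within-class variance is $q/4$ and its between-class variance is $q(1-q)/4$. ∎

**Proof of Proposition 4** Let $\epsilon$ denote the square root in the statement. The function $\Lambda=N(\tau)+1$ is continuous in $\tau$ with finite limits at $0$ and $\infty$, so it is bounded. We may therefore assume that $\epsilon$ is below a small absolute constant, since otherwise the claim is trivial.

The whitened vector $\bar x=\operatorname{Cov}(x)^{-1/2}x$ has independent centered coordinates whose sub-Gaussian norms are bounded by an absolute constant. Each feature is a nonnegative multiple of $\varphi(u^\top\bar x)$ for a unit vector $u$.

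Take a $1/n$-net of the unit sphere with at most $(3n)^d$ points. Apply Bernstein's inequality [15, Theorem 2.8.1] and a union bound. With probability at least $1-\delta$, the empirical means of

$$y,\qquad\varphi(u^\top\bar x),\qquad y\varphi(u^\top\bar x),\qquad\varphi(u^\top\bar x)^2,\qquad(u^\top\bar x)^2$$

are within $C\epsilon$ of their expectations at all net points. The last of these bounds the operator norm of the empirical second-moment matrix by $C$. By Cauchy–Schwarz, all these means and expectations are then $C$-Lipschitz in $u$. The estimates therefore hold on the whole sphere.

The empirical between-class variance of a feature is its squared empirical covariance with $y$, divided by the empirical variance of $y$. So the empirical variances satisfy $|\hat v-v|+|\hat b-b|\le C\epsilon$ for every unit $u$. Moreover, $v=\frac12-\frac14(\mathbb E|u^\top\bar x|)^2\ge\frac14$, and $v\ge\Lambda b$ by (5). It follows that $\Lambda\hat b\le(1+C\epsilon)\hat v$. Summing over neurons gives $\mathrm{NC1}_n+1\ge\Lambda/(1+C\epsilon)\ge\Lambda-C'\epsilon$. ∎

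## Appendix C. Gradient Flow

For measurable $r:\mathbb R^d\to[-1,1]$, put $J_r(w)=\mathbb E[r(x)\mathbf 1\{w^\top x>0\}x]$.

**Lemma 11 (Regularity)** *The maps $w\mapsto\|w\|J_r(w)$ and $w\mapsto(w^\top J_r(w))J_r(w)$ are Lipschitz on $\mathbb R^d$, with a constant depending only on $\tau$.*

**Proof** Both maps are positively homogeneous of degree one, and $\|J_r\|\le\sqrt\nu$. It suffices to show that $J_r$ is Lipschitz on the unit sphere. For unit vectors $e,w,w'$,

$$\big|e^\top(J_r(w)-J_r(w'))\big|\le\mathbb E\big[|e^\top x|\,\mathbf 1\{(w^\top x)(w'^\top x)\le0\}\big].$$

The projection of $x$ onto $\operatorname{span}\{e,w,w'\}$ has density at most $2^{3/2}e^{1/\tau^2}$ times that of $\mathcal N(0,2\tau^2I)$ on this subspace. Under that Gaussian law, polar coordinates in the plane of $w,w'$ bound the expectation by $C\tau$ times the angle between $w$ and $w'$. ∎

**Proof of Theorem 6** Put $W(t)=e^{\lambda t}w(t)/\kappa$, which leaves NC1 unchanged. Then (2) becomes

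$$\dot W=s\|W\|\nabla G_t(W),\qquad W(0)=w^0.\tag{6}$$

Here $G_t(w)=\mathbb E[\omega_ty\varphi(w^\top x)]$, with

$$\omega_t=\frac1{1+e^{yf_t}},\qquad f_t(x)=k(t)\,\mathbb E_\rho\big[s\|W\|\varphi(W^\top x)\big],\qquad k(t)=\kappa^2e^{-2\lambda t}.$$

This system also makes sense for $\kappa=0$. Write $R(t)=\mathbb E_\rho\|W(t)\|^2$.

*Step 1: existence and symmetry.* View (6) as an ODE for the random vector $W$ in $L^2$. We have $\nabla G_t=J_{y\omega_t}$ and $\|J_r-J_{r'}\|\le\mathbb E[|r-r'|\,\|x\|]$. The outputs associated with two states $W,W'$ differ by at most

$$k(t)\,\|x\|\,\big(\|W\|_{L^2}+\|W'\|_{L^2}\big)\|W-W'\|_{L^2}.$$

With Lemma 11, this shows that the vector field is Lipschitz on bounded sets and grows at most linearly. So there is a unique global solution. Given $f_t$, each neuron solves a Lipschitz ODE in $\mathbb R^d$, and $e^{-Ct}\|w^0\|\le\|W(t)\|\le e^{Ct}\|w^0\|$.

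For two initializations on a common probability space, the same bounds and Grönwall's inequality give

$$\sup_{t\le T}\|W(t)-W'(t)\|_{L^2}\le C_T\big(\|w^0-w'^0\|_{L^2}+\|(s-s')w^0\|_{L^2}+|\kappa-\kappa'|\big).\tag{7}$$

The constant $C_T$ is uniform over bounded scales and bounded initial $L^2$ norms.

Symmetry is preserved by the standard uniqueness argument (see [7]). Regard $W$ as a function of $(s,w^0)$. Under Assumption 5, a change of variables shows that $O^{-1}W(t;\chi(O)s,Ow^0)$ also solves (6), with output $\chi(O)f_t(Ox)$. By uniqueness,

$$f_t(Ox)=\chi(O)f_t(x)\qquad(O\in\Gamma).\tag{8}$$

Hence $\omega_t$ is $\Gamma$-invariant, and Lemma 9 applies to $G_t$ at every time. The remaining steps use symmetry only through (8).

*Step 2: the off-axis part stays bounded.* By reflection it suffices to treat $s=1$. Lemma 9(b) gives

$$\frac d{dt}\big(W^{(1)}W^{(2)}\big)=\|W\|\big(W^{(2)}\partial_1G_t+W^{(1)}\partial_2G_t\big)\ge0.$$

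While this product is negative, Lemma 9(a) gives $\frac d{dt}\|W\|=G_t(W)\le0$. Once it is nonnegative, it remains so, and Lemma 9(c) gives

$$\frac d{dt}\|W^\perp\|^2=2\|W\|\,(W^\perp)^\top\nabla G_t(W)\le0.$$

Thus, for either sign $s$,

$$\|W^\perp(t)\|\le\|w^0\|,\qquad sW^{(1)}W^{(2)}\text{ is nondecreasing}.\tag{9}$$

This proves the bound on $w^\perp(t)$.

*Step 3: the total norm grows.* Choose $\eta\in(0,\frac14]$ such that the event

$$\mathcal A=\big\{s\,(e_1^\top w^0)(e_2^\top w^0)\ge4\eta\|w^0\|^2\big\}$$

has positive probability. Call a neuron *good* at time $t$ if $sW^{(1)}W^{(2)}\ge\eta\|W\|^2$. Any neuron with $\|W\|\ge2\|w^0\|$ is good, because (9) gives

$$2sW^{(1)}W^{(2)}\ge\|W\|^2-2\|W^\perp\|^2\ge\tfrac12\|W\|^2.$$

A neuron in $\mathcal A$ is also good when $\|W\|\le2\|w^0\|$, by the monotonicity in (9). It is therefore good at all times.

We claim that every good neuron satisfies

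$$\frac d{dt}\|W\|^2=2s\|W\|G_t(W)\ge\frac{c\,\|W\|^2}{(1+kR)^2}.\tag{10}$$

By homogeneity and equivariance, take $s=1$, $\|W\|=1$ and $W^{(1)},W^{(2)}\ge\eta$. The function $f_t$ is $kR$-Lipschitz, and by (8) it vanishes on $\{x_1=0\}$. So $\omega_t\ge1/(1+e)$ whenever $|x_1|\le\delta:=1/(1+kR)$.

The integrand in Lemma 9(a) is nonnegative. It equals $2\omega_tW^{(1)}|x_1|$ on the event

$$\{|x_1|\le\delta,\ |x_2|\ge2/\eta,\ |\zeta|\le1\}.$$

The variables $x_1,x_2,\zeta$ are independent, $\zeta$ is a centered Gaussian of variance at most $\tau^2$, and the density of $x_1$ is bounded below on $[-1,1]$. Hence $G_t(W)\ge c\delta^2$, which proves (10).

Now define

$$Q(t)=\mathbb E_\rho\Big[\mathbf 1_{\mathcal A}\|W\|^2+\mathbf 1_{\mathcal A^c}\big(\|W\|^2-4\|w^0\|^2\big)_+\Big].$$

This function is locally Lipschitz, and only good neurons contribute to it. So $\dot Q\ge cQ/(1+kR)^2$ for almost every $t$. In particular $Q\ge Q(0)>0$, and therefore $Q\le R\le Q+4R(0)\le CQ$. After decreasing $c$,

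$$\dot Q\ge\frac{cQ}{(1+e^{-2\lambda t}Q)^2}.$$

If $\lambda=0$, then $Q\dot Q\ge c'>0$, so $R(t)\ge\sqrt{2c't}$. If $\lambda>0$, then $\dot Q\ge cQ/4$ whenever $Q\le e^{2\lambda t}$. By comparison, $R(t)\ge\min\{Q(0),1\}\,e^{t\min\{c/4,\,2\lambda\}}$.

*Step 4: from alignment to NC1.* By (9), the first quantity in the theorem is at most $R(0)/R(t)$.

The function $v-\Lambda b$ is a linear combination of the quadratic form $\mathbb E(w^\top x)^2$ and the functions $(w^\top J_r(w))^2$ for $r=1$ and $r=y$. Its gradient is therefore Lipschitz, by Lemma 11. It is nonnegative by (5) and vanishes on the two signal axes, so its gradient vanishes there too. Hence

$$v(W)-\Lambda b(W)\le C\|W^\perp\|^2.$$

The function $\sqrt b$ is Lipschitz and equals $(A-B)\|w\|/4$ on the axes. Hence $b(W)\ge c\|W\|^2-C\|W^\perp\|^2$. Once $R(t)$ is large, (9) gives

$$0\le\mathrm{NC1}(t)-N(\tau)\le\frac{CR(0)}{cR(t)-CR(0)}.$$

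Step 3 now yields both rates. ∎

**Proof of Corollary 7** The lower bound is Theorem 1. The functionals $\mathbb E_\rho v(W)$ and $\mathbb E_\rho b(W)$ are Lipschitz on bounded subsets of $L^2$. By (7), NC1 therefore depends continuously on the initialization and on $\kappa$. This continuity is uniform on any compact time interval on which the reference denominator is positive.

(a) Apply Theorem 6 to the Gaussian law, and choose $T_0$ beyond which its excess over $N(\tau)$ is at most $\varepsilon/2$. The empirical law of the $p$ neurons converges almost surely to the Gaussian law in the quadratic Wasserstein distance. Under optimal couplings, the right side of (7) tends to zero. The claim follows.

(b) With probability $1-2^{-p}$, some neuron satisfies the strict inequality in Assumption 5. At $\kappa=0$ we have $f_t=0$, so (8) holds for every $\rho$. Steps 2–4 then give $\mathrm{NC1}(t)\to N(\tau)$ for the system (6). Choose $T_0$ as before, and let $\kappa\to0$ in (7). ∎

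## Appendix D. Weight-Decay Minimizers

**Proof of Proposition 8** We use the usual dual-certificate argument for convex neural networks [2], with Lemma 9 supplying the certificate.

For $c\ge0$, four balanced neurons realize $c(|U|-|V|)$ with objective value

$$\ell(c)=\mathbb E\log\big(1+e^{-c(M-S)}\big)+4\lambda c.$$

Suppose $\lambda<(A-B)/8$. Then $\ell'(0)=4\lambda-(A-B)/2<0$, so $\ell$ has a minimizer $c_*>0$ with $\ell(c_*)<\log2$. Let $f_*=c_*(|U|-|V|)$, and define $G$ using the invariant weight $\omega=1/(1+e^{c_*(M-S)})$.

The equation $\ell'(c_*)=0$ says that $G(u_1)=\lambda$. By Lemma 9(c) and equivariance, $|G(w_j)|\le\lambda\alpha_j$. Convexity of the logistic loss at $f_*$, together with $\mathbb E[\omega yf_*]=4\lambda c_*$, gives

$$L_\lambda(\theta)-\ell(c_*)\ge\sum_j\Big[\frac\lambda2\big(a_j^2+\|w_j\|^2\big)-a_jG(w_j)\Big]\ge\frac\lambda2\sum_j\Big[(|a_j|-\alpha_j)^2+\beta_j^2+\|\gamma_j\|^2\Big].$$

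So $\min L_\lambda=\ell(c_*)$, and the stated inequality holds. Every minimizer is aligned. It also has a nonzero hidden weight, because $\ell(c_*)<\log2$. Theorem 1 then gives $\mathrm{NC1}(\phi)=N(\tau)$.

If $\lambda\ge(A-B)/8$, take $c_*=0$ and $\omega=\frac12$. Then $G(u_1)=(A-B)/8\le\lambda$, and the same chain of inequalities holds. By strict convexity of the logistic loss, a minimizer must have $f_\theta=0$. The penalty then forces $\theta=0$. ∎

## References

[1] Anonymous. Early alignment without neural collapse in two-layer ReLU networks on Gaussian XOR. Submitted to the Workshop on High-dimensional Learning Dynamics, 2026.

[2] Francis Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53, 2017.

[3] Etienne Boursier and Nicolas Flammarion. Early alignment in two-layer networks training is a two-edged sword. *Journal of Machine Learning Research*, 26(183):1–75, 2025.

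[4] Guillaume Braun and Masaaki Imaizumi. Neuron block dynamics for XOR classification with zero-margin. In *AISTATS*, 2026. arXiv:2602.00172.

[5] Lénaïc Chizat and Francis Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *NeurIPS*, 2018.

[6] Margalit Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. In *ICLR*, 2024.

[7] Karl Hajjar and Lénaïc Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.

[8] Wanli Hong and Shuyang Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

[9] Samuel Karlin and Albert Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13:1251–1279, 1963.

[10] Vignesh Kothapalli and Tom Tirer. Can kernel methods explain how the data affects neural collapse? arXiv:2406.02105, 2024.

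[11] Hartmut Maennel, Olivier Bousquet, and Sylvain Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[12] Hancheng Min, Zhihui Zhu, and René Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. In *NeurIPS*, 2025.

[13] Vardan Papyan, X. Y. Han, and David L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences*, 117(40):24652–24663, 2020.

[14] Nikita Tsoy and Nikola Konstantinov. Simplicity bias of two-layer networks beyond linearly separable data. In *ICML*, 2024.

[15] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
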